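# Minimax Regret of Training Module Selection with Correlated Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** An examiner repeatedly chooses $m$ of $M$ training modules so as to minimize a pilot's expected lowest score. Scores are jointly normal, with unknown means, known covariance and variances at most $\sigma^2$. The regret bound proved for this model over $T$ sessions is $O(\sigma\sqrt{MmT\ln T})$, and the best general results for maximum-type rewards have order $\sqrt{MT}$ up to logarithms. We show that for $M\ge 2m$ the minimax regret is, up to logarithms and an initialization cost,
$$\sigma\min\{\sqrt{MT},\ (M/m)^{3/7}T^{4/7}\}.$$
For well-conditioned covariance matrices it falls to $\sigma\sqrt{MT/m}$, and we determine the rate at every intermediate level of conditioning. For long horizons the upper and lower bounds agree up to a universal constant. The upper bounds hold with any approximation oracle.

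**Key words:** module design, combinatorial bandits, minimax regret, control variates

## 1. Background

Time on a full flight simulator is scarce, so a recurrent assessment covers only a few of the available modules. The manuscript *Module Design for Pilots Training with Full Flight Simulator* (Anonymous, n.d.), which we call the FFS paper, chooses these modules to minimize the expected lowest score. Its main theorem bounds the regret of learning the unknown mean scores. The leading terms are
$$2136\,\sigma^2m\sum_i\frac{\ln T}{\Delta_{i,\min}}\qquad\text{and}\qquad 93\,\sigma\sqrt{MmT\ln T},\tag{1}$$
where $\Delta_{i,\min}$ is the smallest positive gap of a session containing module $i$. Both terms grow with the session size $m$. We show that the minimax rate in fact decreases with $m$.

A small example shows the role of correlation. Suppose two modules of unit variance and correlation $1-s^2$ compete for one place. Testing them on different pilots estimates the difference of their means with variance $2$. Testing them on the same pilot reduces this variance to $2s^2$, but displaces some third module. We prove that every session has modules that can be displaced at a cost of only $O(\sigma/m)$ each. Balancing the two ways of learning produces the exponent $4/7$ in Table 1.

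**Table 1** Minimax regret for $M\ge2m$ and $T\ge M/m$, apart from initialization

| Covariance | Horizon | Rate | Tight up to |
|---|---|---|---|
| Well conditioned | any | $\sigma\sqrt{MT/m}$ | logarithms |
| Arbitrary | $T\le Mm^6$ | $\sigma(M/m)^{3/7}T^{4/7}$ | powers of $\ln M$ |
| Arbitrary | $T\ge Mm^6$ | $\sigma\sqrt{MT}$ | a constant, once $T\ge Mm^6\ln^3(2m)$ |

The main challenge is that a general covariance matrix need not contain such pairs. Our key step is a packing inequality (Lemma EC.4). Roughly, it says that a sequence of locally optimal sessions cannot keep introducing modules that often give the lowest score and whose noise is far from that of earlier sessions.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 gives the algorithms and regret bounds, and Section 5 constructs the oracle they need. Section 6 concludes. All proofs are in the appendix.

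## 2. Related works

**Combinatorial MAB.** The proof of (1) follows the analysis of linear rewards by Kveton et al. (2015). For bounded outcomes and monotone rewards that are Lipschitz in the supremum norm of the means, the analysis of Chen et al. (2013) already gives $O(\sqrt{MT\ln T})$ and a gap-dependent bound without the factor $m$. We therefore regard $\sqrt{MT}$ as the rate to beat. For the expected maximum of independent bounded arms, Chen et al. (2016) obtained $\tilde O(\sqrt{MmT})$. Hu and Ghuge (2026) and Zhuo and Nagarajan (2026) recently obtained $\tilde O(\sqrt{MT})$; see also Merlis and Mannor (2019). The 2026 results allow unknown marginal distributions but require independence, so their model and ours do not contain each other. Guan (2026) obtains bounds that decrease with $m$, using anchor arms and a permanent core, against the weaker benchmark of the best single arm.

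**Learning with correlated noise.** Cancelling shared noise is the classical idea behind common random numbers and control variates. It is used in simulation optimization by Xie et al. (2016), in bandits by Verma and Hanawal (2021), and in best-arm identification by Saad et al. (2023). Degenne and Perchet (2016) study semi-bandits with known covariance and linear rewards.

**Techniques we borrow.** Algorithm 2 uses the MOSS index of Audibert and Bubeck (2009). Section 5 uses interchange steps, as in Nemhauser et al. (1978). The dyadic counting in Lemma EC.4 is inspired by monotonicity testing (Ergün et al. 2000). The change of measure in the lower bound follows Auer et al. (2002).

## 3. Problem formulation

Let $2\le m\le M$. A *session* is an $m$-element subset of $[M]$. The score vectors of successive pilots are independent copies of $Y\sim\mathcal N(\mu,\Lambda)$. The matrix $\Lambda$ is known and may be singular. The means are unknown and at most $y_{\max}$. In round $t$ the examiner chooses a session $S_t$ and observes the scores of a new pilot on $S_t$. The horizon $T\ge M/m$ is known, and the cost of a session is $R(S)=\mathbb E\min_{i\in S}Y_i$.

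We work with the deficiencies $X_i=y_{\max}-Y_i=\theta_i+Z_i$, where $\theta\ge0$ and $Z\sim\mathcal N(0,\Lambda)$. For $u\in\mathbb R^M$ and nonempty $A\subseteq[M]$, put
$$f_{u,A}=\max_{i\in A}(u_i+Z_i),\qquad U_u(A)=\mathbb Ef_{u,A}.$$
Then $U_\theta(S)=y_{\max}-R(S)$. An *$\alpha$-approximation oracle*, with $0<\alpha\le1$, maps each $u\ge0$ to a session $S$ with $U_u(S)\ge\alpha\max_{S'}U_u(S')$. Let $S^*$ be an optimal session and define
$$\Delta_S=\big(\alpha U_\theta(S^*)-U_\theta(S)\big)_+,\qquad \operatorname{Reg}(T)=\mathbb E\sum_{t=1}^T\Delta_{S_t}.$$
The FFS paper applies $\alpha$ to $R$ when defining gaps, but proves its oracle guarantee for $U$. We use $U$ for both. The two definitions agree when $\alpha=1$.

Let $\Delta_{\max}$ be the largest gap and $\Delta_{\min}$ the smallest positive gap. Write
$$\sigma^2=\max_i\Lambda_{ii}>0,\qquad \kappa=\frac{\sigma}{\sqrt{\lambda_{\min}(\Lambda)}}\in[1,\infty],$$
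$$K=M/m,\qquad \gamma=(T/K)^{1/7},\qquad L=\ln(3M),\qquad L_T=\ln(3MT).$$
The letters $C$ and $c$ denote positive universal constants that may change from line to line.

## 4. Combinatorial MAB Algorithms for Unknown Score Means

### 4.1. Model Formulation

In the algorithms and proofs we rescale so that $\sigma=1$. Write $Z_i=\langle v_i,g\rangle$, where $g$ is a standard normal vector and the known vectors $v_i$ have norm at most one. We use three notions.

- The *winner* of $A$ is the module attaining $f_{u,A}$, with ties broken by index. Let $p_i(u,A)$ be the probability that $i$ wins. For any weight vector $p$, write $p(D)=\sum_{i\in D}p_i$.
- The *noise distance* $d(j,S)$ is the Euclidean distance from $v_j$ to the convex hull of $\{v_i:i\in S\}$. If $j\notin S$, then $d(j,S)\ge1/\kappa$, because $|v_j-\sum_{i\in S}\beta_iv_i|^2\ge\lambda_{\min}(\Lambda)$ for all $\beta$.
- A session $S$ is *stable* for $u$ if $U_u(S\cup\{j\})-U_u(S)\le6/m$ for every $j$.

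Section 5 turns any $\alpha$-approximation oracle into one with stable output. We assume that $U_u$ and $p_i$ can be evaluated for a given $u$. This requires no pilot data.

### 4.2. The Anchored UCB Algorithm

The algorithm has an integer parameter $n\ge L_T$, a tolerance $\epsilon\ge0$ and an optional probing step. For $\ell\ge0$ let
$$n_\ell=4^\ell n,\qquad r_\ell=\sqrt{20L_T/n_\ell}.$$
Each module has an index $u_i$ and a level $\operatorname{lev}(i)$. To *promote* $i$ to level $\ell$ with estimate $\hat\theta_i$ means to set
$$u_i\leftarrow\min\{u_i,(\hat\theta_i+r_\ell)_+\},\qquad \operatorname{lev}(i)\leftarrow\ell.$$

**Algorithm 1** Anchored UCB

1. Play $\lceil K\rceil$ sessions covering $[M]$. Let $i_0$ be the module whose first observed deficiency is largest.
2. Cover $[M]$ by $\lceil (M-1)/(m-1)\rceil\le3K$ sessions that all contain $i_0$, and play each $n$ times. Let $\hat\theta_i$ be the average of $X_i$ in the first of these sessions containing $i$. Set $u_i=(\hat\theta_i+r_0)_+$ and $\operatorname{lev}(i)=0$.
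3. Repeat the following *epoch* until round $T$.
   - (a) Obtain a stable $\alpha$-approximate session $S$ for $u$, and put $p_i=p_i(u,S)$.
   - (b) For $h\ge1$ let $B_h=\{i\in S:\operatorname{lev}(i)=h-1\}$ and $q_h=p(B_h)+|B_h|/m$. The *level* $\ell$ of the epoch is a maximizer of $q_hr_h$, and its *width* is $\omega=q_\ell r_\ell$.
   - (c) If $\omega\le\epsilon$, play $S$ in all remaining rounds.
   - (d) Otherwise play $S$ for $n_\ell$ rounds, obtaining averages $\bar X_i$. Promote every $i\in S$ with $\operatorname{lev}(i)<\ell$ to level $\ell$ with estimate $\bar X_i$.
   - (e) If probing is on, probe the set $P=\{j\notin S:\operatorname{lev}(j)<\ell,\ d(j,S)<2^{-\ell}\}$ and promote its members to level $\ell$.

**Probing.** Here $S$ serves as an anchor for nearby modules. Put $k=\lfloor m/2^{\ell+1}\rfloor$. Split the $2^\ell k$ members of $S$ with the smallest $p_i$ into $2^\ell$ blocks of size $k$.

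For each $j\in P$, choose a probability vector $\beta^j$ on $S$ with $|v_j-\sum_i\beta^j_iv_i|<2^{-\ell}$. Assign $j$ to a block $D$ with $\beta^j(D)\le2^{-\ell}$, which exists by the pigeonhole principle. Split the modules assigned to each block into batches of size $k$, the last of which may be smaller.

For a batch $J$ assigned to $D$, replace $|J|$ members of $D$ by $J$ and play the resulting session $n$ times. Summing over these rounds, estimate each $j\in J$ by
$$\hat\theta_j=\frac1n\sum_t\Big(X_{t,j}-\sum_{i\in S\setminus D}\beta^j_iX_{t,i}\Big)+\sum_{i\in S\setminus D}\beta^j_i\bar X_i.\tag{2}$$

We use two settings.

- **Setting A:** probing off, $n=\lceil L_T\rceil$ and $\epsilon=0$.
- **Setting B**, for $T\le Mm^6$: probing on, $n=\lceil\gamma^4L_T\rceil$ and $\epsilon=20L/\gamma^3$.

In Setting B we have $\gamma\le m$ and $r_0<5/\gamma^2$. An epoch that reaches step (d) has $2r_\ell\ge\omega>\epsilon$, so
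$$2^\ell<2r_0/\epsilon<\gamma/(2L)\le m/2.\tag{3}$$
Hence $k\ge1$ and probing is well defined.

For very long horizons a simpler rule suffices.

**Algorithm 2** Combinatorial MOSS

1. Play $\lceil K\rceil$ sessions covering $[M]$.
2. In each later round, play the oracle's output for $u_i=(\hat\theta_i+b_{N_i})_+$. Here $\hat\theta_i$ is the average of the $N_i$ observations of module $i$, and $b_n=2\sqrt{n^{-1}\ln_+(T/(Mn))}$ with $\ln_+=\max\{\ln,0\}$.

### 4.3. Regret bounds

**Theorem 1.** *The following hold for every $\theta\ge0$, every $\Lambda$ and every $\alpha$-approximation oracle.*

1. ***Distribution-dependent bound.*** *Algorithm 1 in Setting A satisfies*
$$\operatorname{Reg}(T)\le CL^6\,\frac{\kappa\sigma^2M}{m\,\Delta_{\min}}\,L_T+3K\Delta_{\max}.$$

2. ***Distribution-independent bounds.*** *The quantity $\operatorname{Reg}(T)-3K\Delta_{\max}$ is at most*
   - *(a) $C\sigma L^3\sqrt{\kappa MTL_T/m}$ for Algorithm 1 in Setting A;*
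   - *(b) $C\sigma L^3(M/m)^{3/7}T^{4/7}$ for Algorithm 1 in Setting B;*
   - *(c) $15\sigma\sqrt{MT}$ for Algorithm 2.*

When $T>Mm^6$, bound (c) implies the bound in (b). The choice among the three policies depends only on known quantities. Apart from logarithms, the three bounds equal $\sigma\sqrt{\rho KT}$ with $\rho=\kappa$, $\gamma$ and $m$, respectively. The smallest of them is optimal.

**Theorem 2.** *Let $M\ge2m$, $\alpha=1$, $\sigma>0$ and $\bar\kappa\in[1,\infty]$, and put*
$$\rho=\min\{\bar\kappa,\ (mT/M)^{1/7},\ m\}.$$
*There is a matrix $\Lambda$ with variances $\sigma^2$, nonnegative correlations and $\kappa\le\bar\kappa$ such that every policy has*
$$\operatorname{Reg}(T)\ge\frac{c\,\sigma}{\ln^{3/4}(2m)}\sqrt{\frac{\rho MT}{m}}$$
*for some $\theta\in[0,2\sigma\sqrt{\ln(2m)}]^M$. If $\bar\kappa=\infty$ and $T\ge Mm^6\ln^3(2m)$, the right side can be replaced by $c\,\sigma\sqrt{MT}$.*

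For means in this range, $K\Delta_{\max}\le C\sigma K\sqrt{\ln(2m)}$. This is at most $C\sigma\sqrt{KT\ln(2m)}$, and hence also at most $C\sigma\sqrt{MT}$. The two theorems therefore give the minimax regret $\tilde\Theta(\sigma\sqrt{\rho MT/m})$ on this class, and Table 1 follows.

Up to logarithms, bound (b) improves on $\sigma\sqrt{MT}$ by the factor $(Mm^6/T)^{1/14}$ for every covariance matrix. For bounded $\kappa$, bound (a) improves on $\sigma\sqrt{MT}$ by $\sqrt m$ and on the second bound in (1) by $m$.

## 5. Design of Stable α-Approximation Oracles

The FFS paper shows that $U_u$ is monotone and submodular and proposes a greedy oracle. We add an interchange phase to that oracle or to any other.

**Algorithm 3** Stable Oracle

1. Let $S$ be the output of the given oracle for $u$.
2. While $S$ is not stable, add a module $j$ maximizing $U_u(S\cup\{j\})$, and then remove a module of smallest winning probability from the enlarged set.

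**Theorem 3.** *Algorithm 3 stops after at most $2+m\sqrt{\ln m}$ interchanges and returns a stable $\alpha$-approximate session.*

## 6. Conclusion

We have determined the polynomial dependence of the minimax regret on the pool size, the session size, the horizon and the conditioning of the covariance matrix. Except at long horizons, the exact logarithmic factors remain open. Our distribution-dependent bound uses the smallest gap rather than the per-module gaps in (1), so it is not smaller on every instance, and we do not claim that it is tight.

## References

Anonymous (n.d.) Module design for pilots training with full flight simulator. Manuscript submitted to *Operations Research*.

Audibert JY, Bubeck S (2009) Minimax policies for adversarial and stochastic bandits. *COLT*.

Auer P, Cesa-Bianchi N, Freund Y, Schapire RE (2002) The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32(1):48–77.

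Borell C (1975) The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30:207–216.

Chen W, Hu W, Li F, Li J, Liu Y, Lu P (2016) Combinatorial multi-armed bandit with general reward functions. *NIPS*.

Chen W, Wang Y, Yuan Y (2013) Combinatorial multi-armed bandit: General framework and applications. *ICML*.

Degenne R, Perchet V (2016) Combinatorial semi-bandit with known covariance. *NIPS*.

Ergün F, Kannan S, Kumar SR, Rubinfeld R, Viswanathan M (2000) Spot-checkers. *J. Comput. System Sci.* 60(3):717–751.

Guan Y (2026) Bandits with probing: Optimal coverage and the role of feedback. arXiv:2609.15248.

Hu T, Ghuge R (2026) Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320.

Kveton B, Wen Z, Ashkan A, Szepesvári C (2015) Tight regret bounds for stochastic combinatorial semi-bandits. *AISTATS*.

Lattimore T, Szepesvári C (2020) *Bandit Algorithms* (Cambridge University Press).

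Merlis N, Mannor S (2019) Batch-size independent regret bounds for the combinatorial multi-armed bandit problem. *COLT*.

Nemhauser GL, Wolsey LA, Fisher ML (1978) An analysis of approximations for maximizing submodular set functions I. *Math. Program.* 14:265–294.

Saad EM, Blanchard G, Verzelen N (2023) Covariance adaptive best arm identification. arXiv:2306.02630.

Verma A, Hanawal MK (2021) Stochastic multi-armed bandits with control variates. arXiv:2105.03962.

Xie J, Frazier PI, Chick SE (2016) Bayesian optimization via simulation with pairwise sampling and correlated prior beliefs. *Operations Research* 64(2):542–559.

Zhuo Z, Nagarajan V (2026) Near-optimal regret for semi-bandit learning of monotone stochastic problems. arXiv:2610.24446.

# Online Appendix

Throughout, $\sigma=1$ and $z=\sqrt{2\ln m}>1$. The standard normal density, distribution function and upper tail are $\varphi$, $\Phi$ and $\bar\Phi$. For $N$ centered normal variables $\zeta_i$ of variance at most one, with any dependence, we use the standard bounds $\mathbb E\max_i\zeta_i\le\sqrt{2\ln N}$ and $\mathbb E\max_i\zeta_i^2\le C\ln(2N)$. In particular, every session satisfies
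$$\max_{i\in S}u_i\le U_u(S)\le\max_{i\in S}u_i+z.\tag{EC.1}$$
The first inequality holds for sets of any size.

## EC.1. Proof of Theorem 3

**Lemma EC.1.** *Let $p=p(u,A)$ and let $D\subset A$ have $p(D)\le1/2$. Then $U_u(A)-U_u(A\setminus D)\le3p(D)$.*

*Proof.* The function $h=f_{u,A}-f_{u,A\setminus D}$ is nonnegative and $2$-Lipschitz in $g$. It vanishes unless the winner lies in $D$. We may therefore assume $p(D)>0$ and write $p(D)=\bar\Phi(x)$ with $x\ge0$.

The Gaussian isoperimetric inequality (Borell 1975) states that the $t$-neighborhood of a set of Gaussian measure at least $\Phi(x)$ has measure at least $\Phi(x+t)$. Applying it to $\{h=0\}$ gives
$$\Pr(h>2t)\le\bar\Phi(x+t)\le e^{-t^2/2}p(D).$$
Integrating over $t\ge0$ gives $\mathbb Eh\le\sqrt{2\pi}\,p(D)\le3p(D)$. ∎

In an interchange, the addition gains more than $6/m$. The removed module has winning probability at most $1/(m+1)$, so the removal loses at most $3/m$. Each interchange thus raises $U_u$ by more than $3/m$, which preserves the approximation guarantee.

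After the first interchange, $U_u(S)\ge\max_iu_i-3/m$. By (EC.1), at most $1+mz/3$ further interchanges can occur. This proves Theorem 3. ∎

## EC.2. Proof of Theorem 1

### EC.2.1. Geometry of stable sessions

**Lemma EC.2.** *For all $u,u'$ and $A$, we have $U_u(A)-U_{u'}(A)\le\sum_{i\in A}p_i(u,A)(u_i-u'_i)$.*

*Proof.* If $i$ is the winner under $u$, then $f_{u,A}-f_{u',A}\le u_i-u_i'$. Take expectations. ∎

**Lemma EC.3.** *Let $S$ be stable for $u$, and let $d(j,S)\ge s$ with $0<s\le1$. Put $\tau=s/(2z)$. Then*
$$\Pr(u_j+Z_j\ge f_{u,S}-\tau)\le\frac{55z}{ms}.$$

*Proof.* Projecting $v_j$ onto the convex hull gives a unit vector $e$ with $\langle v_j-v_i,e\rangle\ge s$ for all $i\in S$. Hence $h=u_j+Z_j-f_{u,S}$ satisfies $h(g+e/z)\ge h(g)+2\tau$.

Let $E=\{h\ge-\tau\}$. Then $h\ge\tau$ on $E+e/z$, and stability gives
$$\tau\Pr(g\in E+e/z)\le\mathbb Eh_+\le6/m.$$
Changing variables and restricting to $\langle e,g\rangle\le z$ gives
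$$\Pr(g\in E+e/z)=\mathbb E\Big[\mathbb 1_E\exp\Big(-\frac{\langle e,g\rangle}z-\frac1{2z^2}\Big)\Big]\ge\exp(-3/2)\big(\Pr(E)-\bar\Phi(z)\big).$$
Since $\bar\Phi(z)\le1/(2m)$, we get $\Pr(E)\le12\exp(3/2)\,z/(ms)+1/(2m)\le55z/(ms)$. ∎

**Lemma EC.4 (Packing).** *Let $u^1\ge\dots\ge u^N$ and $u^1-u^N\le9$, coordinatewise. For each $a$, let $S_a$ be stable for $u^a$ and let $\emptyset\ne B^a\subseteq S_a$. Suppose that, for some $s\in(0,1]$,*
$$d(j,S_a)\ge s\quad\text{whenever }a<b\text{ and }j\in B^b.$$
*Put $q^a=\sum_{i\in B^a}\big(p_i(u^a,S_a)+1/m\big)$ and $q=\min_aq^a$. Then*
$$\sum_{a=1}^Nq^a\le\frac{CL^{5/2}K}{sq}.$$

*Proof.* The distance condition makes the sets $B^a$ disjoint, so $N\le\sum_a|B^a|\le M$. Evaluate all the maxima $f_a=f_{u^a,S_a}$ at the same $g$. Let $I$ be the random set of indices $a$ for which the winner of $S_a$ under $u^a$ lies in $B^a$. Then
$$Q:=\sum_aq^a\le\mathbb E|I|+K.$$
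Put $\tau=s/(2z)$. Call a pair $a<b$ an *ascent* if $a,b\in I$ and $f_b\ge f_a-\tau$. Call a subset of $I$ a *chain* if it contains no ascent. For an interval $J$ of indices, let $\Gamma(J)$ be the largest size of a chain in $J$.

**(a) Ascents are rare.** An ascent $(a,b)$ requires some $j\in B^b$ with $u_j^b+Z_j\ge f_a-\tau$. Since $u_j^b\le u_j^a$, Lemma EC.3 gives
$$\Pr\big((a,b)\text{ is an ascent}\big)\le\chi|B^b|,\qquad\chi:=\frac{55z}{ms}.\tag{EC.2}$$

**(b) Chains are short.** We have $f_a\le\max_iu^1_i+\max_iZ_i$. Stability gives $U_{u^a}(S_a)\ge\max_iu_i^a-3$. Together with (EC.1), this gives
$$f_a\ge\max_{i\in S_a}u_i^a+\min_iZ_i\ge\max_iu^1_i-12-z+\min_iZ_i.$$
Along a chain, $f_a$ falls by more than $\tau$ at each step. Therefore
$$\mathbb E\,\Gamma([N])\le1+\frac{12+z+2\sqrt{2\ln M}}\tau\le\frac{CL}s.\tag{EC.3}$$

**(c) Merging chains.** Split an interval $J$ into a left part $J'$ and a right part $J''$. Let $V_J$ be the number of ascents in $J'\times J''$. Take a longest chain in each part. While the last element of the left chain and the first element of the right chain form an ascent, delete both. What remains of the two chains is a single chain.

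Suppose $r\ge1$ pairs were deleted, the last being $(a,b)$. Then $f_a$ is the largest deleted value on the left and $f_b$ is the smallest deleted value on the right. Thus all $r^2$ left–right pairs of deleted elements are ascents. It follows that
$$\Gamma(J)\ge\Gamma(J')+\Gamma(J'')-2\sqrt{V_J}.$$
Apply this along a balanced binary subdivision of $[N]$, which has depth $\lceil\log_2N\rceil$. Since $\sum_a\Gamma(\{a\})=|I|$, we get
$$|I|\le\Gamma([N])+2\sum_J\sqrt{V_J}.$$
By (EC.2) and Jensen's inequality, $\mathbb E\sqrt{V_J}\le(\chi|J'|\sum_{b\in J''}|B^b|)^{1/2}$. The intervals at one depth are disjoint, so by Cauchy–Schwarz these terms sum to at most $\sqrt{\chi NM}$ at each depth.

Combining this with (EC.3) and $N\le Q/q$ gives
$$Q\le K+\frac{CL}s+\Big(\frac{CL^{5/2}K}{sq}\,Q\Big)^{1/2}.$$
An inequality $Q\le x+\sqrt{yQ}$ implies $Q\le2x+y$. The lemma follows because $K\ge1$, $s\le1$ and $q\le2$. ∎

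### EC.2.2. Analysis of Algorithm 1

Gaps are nonnegative, so we may let an epoch that is in step (d) or (e) at time $T$ run to completion.

**Lemma EC.5.** *With probability at least $1-1/T$, at the start of every epoch and for all $i$,*
$$0\le u_i-\theta_i\le2r_{\operatorname{lev}(i)}\le9.\tag{EC.4}$$

*Proof.* Condition on the history at the start of an epoch. This fixes all sessions and coefficients used in the epoch, so each estimate is normal and unbiased.

An average $\bar X_i$ has variance at most $1/n_\ell$. In (2), each summand of the first term has standard deviation at most $2^{-\ell}+\beta^j(D)\le2^{1-\ell}$. The second term is independent of the first and has variance at most $1/n_\ell$. So every estimate has variance at most $5/n_\ell$, and its error exceeds $r_\ell$ in absolute value with probability at most $2e^{-2L_T}$. The same holds in step 2.

There are at most $MT$ estimates, so a union bound gives failure probability at most $1/T$. When no estimate fails, (EC.4) follows from $\theta\ge0$ and $r_0\le\sqrt{20}$. ∎

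Step 1 and the failure of (EC.4) together cost at most $(\lceil K\rceil+1)\Delta_{\max}\le3K\Delta_{\max}$.

**(a) Initialization.** Let $\zeta_i$ be the noise in the first observation of module $i$. Then $\max_i\theta_i-\theta_{i_0}\le2\max_i|\zeta_i|$. By (EC.1), every session containing $i_0$ has gap at most $G=z+2\max_i|\zeta_i|$, and $\mathbb EG^2\le CL$. Every gap also satisfies $\Delta_S\le\Delta_S^2/\Delta_{\min}$. The expected cost of step 2 is therefore at most
$$C\min\big\{\sqrt L\,T,\ \sqrt L\,Kn,\ LKn/\Delta_{\min}\big\}.\tag{EC.5}$$
From now on we assume (EC.4).

**(b) The gap in an epoch.** Since $u\ge\theta$, we have $\alpha U_\theta(S^*)\le U_u(S)$. Lemma EC.2 gives
$$\Delta_S\le W:=\sum_{i\in S}p_i(u_i-\theta_i)\le4\sum_hq_hr_h.$$
Let $h_0$ be the first index with $B_{h_0}\ne\emptyset$. Then $\omega\ge r_{h_0}/m$. Since $\sum_hq_h=2$, the terms with $h\ge h_0+\lceil\log_2m\rceil$ sum to at most $2r_{h_0}/m\le2\omega$. Each of the other nonzero terms is at most $\omega$. Hence, for a universal constant $C_0$,
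$$\Delta_S\le W\le C_0L\omega\le2C_0Lr_\ell.\tag{EC.6}$$

**(c) The cost of one level.** Fix $\ell\ge1$ and $\eta>0$. List in order the epochs of level $\ell$ and width at least $\eta$ that reach step (d). Put $s_\ell=1/\kappa$ in Setting A, where we may assume $\kappa<\infty$, and $s_\ell=2^{-\ell}$ in Setting B.

After such an epoch with session $S$, every module $j$ with $d(j,S)<s_\ell$ has level at least $\ell$. In Setting A this holds because such a module belongs to $S$. In Setting B it holds by steps (d) and (e). Levels never decrease, so such a module cannot belong to $B_\ell$ in a later epoch.

The indices $u$ never increase and satisfy (EC.4). Lemma EC.4 therefore applies to the listed epochs and their sets $B_\ell$, with $q\ge\eta/r_\ell$. By (EC.6), their total cost in step (d) is at most
$$C_0Ln_\ell\sum\omega\ \le\ C_0Ln_\ell r_\ell\cdot\frac{CL^{5/2}Kr_\ell}{s_\ell\eta}\ \le\ \frac{CL^{7/2}KL_T}{s_\ell\,\eta},\tag{EC.7}$$
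where the sum runs over the listed epochs and we used $n_\ell r_\ell^2=20L_T$.

**(d) Setting A.** An epoch of width at least $\eta$ has $r_\ell\ge\eta/2$. At most $CL$ levels satisfy $\eta/2\le r_\ell\le m\eta$, and we apply (EC.7) to each of them.

Every level has at most $M$ epochs, since each epoch promotes a new module to its level. By (EC.6), each costs at most $CLL_T/r_\ell$. The levels with $r_\ell>m\eta$ thus cost at most $CLKL_T/\eta$ in total, by summing a geometric series. Hence all epochs of width at least $\eta$ cost at most
$$CL^{9/2}\kappa KL_T/\eta.$$
The other epochs have gap less than $C_0L\eta$.

Taking $\eta=\Delta_{\min}/(C_0L)$ makes those gaps zero. With (EC.5), this proves part 1.

Taking $\eta=L^{7/4}\sqrt{\kappa KL_T/T}$ bounds the cost of all epochs by $CL^{11/4}\sqrt{\kappa KTL_T}$. The bound (EC.5) is at most $C\sqrt{LKTL_T}$. This proves part 2(a).

**(e) Setting B.** Consider a probing batch $J$ that replaces $D'\subseteq D$. The blocks lie in the half of $S$ with the smallest winning probabilities, so their members have $p_i\le2/m$. Thus $p(D')\le2|J|/m\le1/2$.

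Removing $D'$ does not lower the winning probability of any remaining module, and it raises their sum by $p(D')$. By Lemmas EC.1 and EC.2 and by (EC.4), the gap of the probing session is at most
$$U_u(S)-U_\theta(S\setminus D')\le3p(D')+W+9p(D')\le W+24|J|/m.$$
An epoch has at most $2^\ell+|P|/k$ batches, and $k\ge m/2^{\ell+2}$. By (EC.6) and $2^\ell r_\ell<5$, its probing cost is at most
$$n\Big(2^\ell+\frac{|P|}k\Big)W+\frac{24n|P|}m\le C_0Ln_\ell\omega+\frac{CLn|P|}m.$$
The first term on the right at most doubles (EC.7). A module is probed at most once per level, and by (3) there are at most $\log_2m$ levels. The second terms therefore sum to at most $CL^2Kn$, which also covers (EC.5).

By (3), $\sum_\ell1/s_\ell\le\gamma/L$ over the levels used. Step (c) of the algorithm costs at most $C_0L\epsilon T$. Applying (EC.7) with $\eta=\epsilon$ gives
$$\operatorname{Reg}(T)-3K\Delta_{\max}\le C\Big(L^2Kn+\frac{L^{5/2}KL_T\gamma}\epsilon+L\epsilon T\Big).$$
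Here $n\le2\gamma^4L_T$, $\epsilon=20L/\gamma^3$ and $T=K\gamma^7$. Also $L_T\le8L$, because $T\le M^7$. The right side is thus at most $CL^3K\gamma^4=CL^3K^{3/7}T^{4/7}$. This proves part 2(b). ∎

### EC.2.3. Analysis of Algorithm 2

Put $\varepsilon=\sqrt{M/T}$. Sessions are chosen before the scores are drawn. The successive observations of a fixed module $i$, extended by fresh samples after time $T$, are therefore i.i.d. Let $\xi_{i,n}$ be the error of the average of the first $n$.

We use Lemma 9.3 of Lattimore and Szepesvári (2020). For the running averages $\xi_n$ of independent centered $1$-subgaussian variables, $\delta\in(0,1)$ and $x>0$, it states that
$$\Pr\Big(\exists n:\ \xi_n+\sqrt{\tfrac4n\ln_+\tfrac1{n\delta}}+x\le0\Big)\le\frac{15\delta}{x^2}.$$
For $\delta\ge1$ the same bound follows from $\sum_ne^{-nx^2/2}\le2/x^2$. Taking $\delta=\varepsilon^2$ gives, in every round of step 2,
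$$\mathbb E(\theta_i-u_i)_+\le\int_0^\infty\min\{1,15\varepsilon^2/x^2\}\,dx=2\sqrt{15}\,\varepsilon.$$

The oracle guarantee gives
$$\alpha U_\theta(S^*)-U_\theta(S_t)\le\alpha\big[U_\theta(S^*)-U_u(S^*)\big]+\big[U_u(S_t)-U_\theta(S_t)\big].$$
Applying Lemma EC.2 to both brackets, we get
$$\Delta_{S_t}\le\sum_{i\in S^*}p_i(\theta,S^*)(\theta_i-u_i)_++\varepsilon+\sum_{i\in S_t}(u_i-\theta_i-\varepsilon)_+.$$
The weights in the first sum are deterministic, so its expectation is at most $2\sqrt{15}\,\varepsilon$.

In the last sum, each pair $(i,N_i)$ occurs at most once over all rounds. Since $\theta_i\ge0$, the expected total contribution of module $i$ is at most
$$\sum_{n\ge1}\big(b_n+\mathbb E(\xi_{i,n}-\varepsilon)_+\big)\le\int_0^{\varepsilon^{-2}}2\sqrt{\frac{\ln(1/(\varepsilon^2x))}x}\,dx+\int_0^\infty\frac{\varphi(\varepsilon\sqrt x)}{\sqrt x}\,dx=\frac{2\sqrt{2\pi}+1}\varepsilon.$$
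Step 2 therefore costs at most $(2\sqrt{15}+2\sqrt{2\pi}+2)\sqrt{MT}<15\sqrt{MT}$. Step 1 costs at most $\lceil K\rceil\Delta_{\max}$. This proves part 2(c). ∎

## EC.3. Proof of Theorem 2

Define $x_n$ by $\bar\Phi(x_n)=1/(8n)$. Then $1<x_k\le x_m\le2\sqrt{\ln(2m)}$ for $1\le k\le m$. The Mills inequality $\varphi(x)\le(x+1/x)\bar\Phi(x)$ implies, for $x\ge1$ and standard normal $\xi$,
$$\varphi(x)\le2x\bar\Phi(x),\qquad\bar\Phi(x+1/x)\ge e^{-3}\bar\Phi(x),\qquad\mathbb E(\xi-x)_+\le\bar\Phi(x).\tag{EC.8}$$
The middle inequality holds because $\varphi/\bar\Phi\le3x$ on $[x,x+1/x]$.

### EC.3.1. The instances

Fix $1\le k\le m$. Take $m-k$ *fillers* with mean $-x_m$ and independent standard normal noise. Divide the other modules into groups $G_1,\dots,G_k$, each of size at least
$$N=\lfloor(M-m+k)/k\rfloor\ge\max\{2,M/(2k)\}.$$
A module $j\in G_a$ has noise $Z_j=\sqrt{1-s^2}\,W_a+s\xi_j$. All $W_a$ and $\xi_j$ are standard normal, independent of each other and of the fillers. All variances equal one and $\Lambda\succeq s^2I$, so $\kappa\le1/s$.

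Group $a$ has at most one *special* module $J_a$, and we write $J_a=0$ if it has none. Special modules have mean $-x_k$. The other group members have mean $-x_k-\delta$. We use two families:

- **Correlated:** $s=k/(2000\,m\,x_m)$ and $0<\delta\le s$.
- **Independent:** $k=m$, $s=1$ and $0<\delta\le1/(2x_m)$.

In both families $\delta\le1/(2x_m)$. Adding $x_m+1/2$ to all means puts them in the range required by Theorem 2 and changes no gap.

Let $e_a(S)=(|S\cap G_a|-1)_+$, and let $\operatorname{miss}(S)$ be the number of special modules outside $S$.

**Lemma EC.6.** *In the independent family, $\Delta_S\ge\delta\operatorname{miss}(S)/(400k)$. In the correlated family,*
$$\Delta_S\ge\frac{\delta}{400k}\operatorname{miss}(S)+\frac sk\sum_ae_a(S).$$

*Proof.* **(a) Every set $A$ of at most $2m$ modules has $\Pr(\max_{i\in A}X_i\le0)\ge1/2$.** In the independent family this is a union bound.

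In the correlated family, choose one member of $A$ from each group that $A$ meets. The probability that one of these or a filler is positive is at most $1/4$, even after raising all group means to $-x_k$.

For another member $j$ of the group of a chosen module $i$, use polar coordinates to write $Z_i=r\cos\phi$ and $Z_j=r\cos(\phi-\psi)$. Here $\cos\psi=1-s^2$, so $\psi\le\pi s/\sqrt2$. The event $\{Z_i\le x_k<Z_j\}$ requires $r>x_k$. Given $r$, it confines the uniform angle $\phi$ to a set of length at most $\psi$. Its probability is therefore at most
$$\frac\psi{2\pi}e^{-x_k^2/2}\le s\varphi(x_k)\le\frac{sx_k}{4k}\le\frac1{8000m}.$$
Summing over at most $2m$ modules $j$ proves the claim.

**(b) Inserting a special module.** Consider a session whose members have independent noises. Replace a nonspecial group member $i$ by a special module, keeping the noises independent. In law, this raises one mean by $\delta$. The maximum rises by $\delta$ whenever $X_i>0$ and all other values are nonpositive. By (a) and (EC.8), the gain is at least
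$$\frac\delta2\,\bar\Phi(x_k+\delta)\ge\frac{e^{-3}\delta}{16k}\ge\frac\delta{400k}.$$
There are at most $m$ special modules, so repeated replacement proves the lemma for the independent family.

For the rest of the proof consider the correlated family. Call each filler and each group a *unit*. There are $m$ units, so $S$ misses exactly $E=\sum_ae_a(S)$ of them. Form $S^+$ by adding a nonspecial module from each missing unit. Choose $S^-\subseteq S^+$ with one module from each unit, keeping all special members of $S$.

**(c) Missing units are costly.** Each module $i$ added to form $S^+$ is independent of those already present and has mean at least $-x_m-1/(2x_m)$. By (a) and (EC.8), it gains at least
$$\frac12\mathbb E(X_i)_+\ge\frac{\bar\Phi(x_m+1/x_m)}{4x_m}\ge\frac{e^{-3}}{32\,m\,x_m}\ge\frac{3s}k.$$
Hence $U_\theta(S^+)\ge U_\theta(S)+3sE/k$.

**(d) Duplicates gain little.** Each of the $E$ modules $j\in S^+\setminus S^-$ is a nonspecial group member. Let $i$ represent its group in $S^-$. Let $\mathcal W$ be the event that $Z_j$ exceeds the noises of the other $k-1$ group representatives. Adding $j$ to any superset of $S^-$ gains at most $\mathbb E[(Z_j-Z_i)_+\mathbb 1_{\mathcal W}]$.

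Write $Z_j-Z_i=s^2Z_j+\zeta$. The centered normal variable $\zeta$ is independent of $Z_j$ and of the other groups. Its variance is at most $2s^2$, so $\mathbb E\zeta_+\le s$.

By symmetry, $\Pr(\mathcal W)=1/k$, and $k\,\mathbb E[(Z_j)_+\mathbb 1_{\mathcal W}]$ is the expected positive part of the maximum of $k$ independent standard normals. By (EC.8), this is at most $x_k+k\bar\Phi(x_k)\le2x_k$. The gain is thus at most $(s+2s^2x_k)/k\le2s/k$. Hence $U_\theta(S^+)\le U_\theta(S^-)+2sE/k$.

Parts (c) and (d) give $U_\theta(S)\le U_\theta(S^-)-sE/k$. Now apply (b) to $S^-$, inserting each missing special module in place of the representative of its group. ∎

### EC.3.2. The information bound

**Lemma EC.7.** *Put $w=M/(2kT)$. Choose $\delta=\sqrt w/(8x_m)$ in the independent family and $\delta=\frac18\min\{\sqrt w,\ sw^{1/3},\ s\}$ in the correlated family. In either family, every policy has regret at least $\delta T/8000$ on some instance.*

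*Proof.* Both choices of $\delta$ are admissible, and $w\le N/T$. Draw the $J_a$ independently. With probability $4/5$ let $J_a=0$, and otherwise let $J_a$ be uniform on $N$ fixed members of $G_a$.

Let $\mathbb P_{a,j}$ be the joint law of $(J_b)_{b\ne a}$ and the history, given $J_a=j$. Define
$$\nu=\frac1k\sum_a\mathbb E_{a,0}\sum_t|S_t\cap G_a|,\qquad \mathcal E=\frac1k\sum_a\mathbb E_{a,0}\sum_te_a(S_t),$$
$$\mathcal I=\frac1{kN}\sum_{a}\sum_{j\ne0}\mathrm{KL}(\mathbb P_{a,0}\,\|\,\mathbb P_{a,j}).$$
Pinsker's and Jensen's inequalities give
$$\frac1{kN}\sum_a\sum_{j\ne0}\mathbb E_{a,j}\#\{t:j\notin S_t\}\ge T-\frac\nu N-T\sqrt{\mathcal I/2}.$$
Suppose that
$$\nu\le5T/4\qquad\text{and}\qquad\mathcal I\le1/32.\tag{EC.9}$$
Then the right side is at least $T/4$. By Lemma EC.6, the average regret is at least $\frac15\cdot\frac\delta{400}\cdot\frac T4=\delta T/8000$.

In the independent family, each session has $m=k$ members, so $\frac45\nu\le T$. The chain rule for relative entropy gives $\mathcal I\le\delta^2\nu/(2N)\le1/32$. Thus (EC.9) holds.

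In the correlated family, first suppose $\mathcal E>\delta T/(4s)$. Then Lemma EC.6 gives average regret at least $\frac45s\mathcal E>\delta T/5$.

Otherwise $\nu\le T+\mathcal E\le5T/4$. A round in which $j$ is the only selected member of its group contributes $\delta^2/2$ to $\mathrm{KL}(\mathbb P_{a,0}\|\mathbb P_{a,j})$. A round in which it is selected with other members contributes at most $\delta^2/(2s^2)$, because $\Lambda\succeq s^2I$. In the latter case $|S_t\cap G_a|\le2e_a(S_t)$. The chain rule gives
$$\mathcal I\le\frac{\delta^2T}{2N}+\frac{\delta^2\mathcal E}{Ns^2}\le\frac{\delta^2}{2w}+\frac{\delta^3}{4ws^3}\le\frac1{128}+\frac1{2048}.$$
So (EC.9) holds again. ∎

### EC.3.3. Choice of parameters

If $\rho\le2000x_m$, use the independent family, which has $\kappa=1$. Lemma EC.7 gives regret at least
$$\frac{c\sqrt{KT}}{x_m}\ge\frac{c\sqrt{\rho KT}}{x_m^{3/2}}.$$

If $\rho>2000x_m$, use the correlated family with $k=\lceil2000\,m\,x_m/\rho\rceil\le m$. Then $s\ge1/\rho$, so $\kappa\le\rho\le\bar\kappa$. Put $w_0=\rho K/T=\rho\gamma^{-7}$. Since $\rho\le m$, we have $k\le4000\,m\,x_m/\rho$, and hence $w\ge w_0/(8000x_m)$. Since $\rho\le\gamma$, we have $w_0\le\rho^{-6}\le1$, and hence $s\ge w_0^{1/6}$. It follows that $\delta\ge c\sqrt{w_0/x_m}$, so the regret is at least $c\sqrt{\rho KT/x_m}$.

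As $1<x_m\le2\sqrt{\ln(2m)}$, these two cases prove the first assertion.

Finally, let $\bar\kappa=\infty$ and $T\ge Mm^6\ln^3(2m)$. Use the correlated family with $k=1$. Then $w=M/(2T)\le1$ and
$$s\ge\frac1{4000\,m\sqrt{\ln(2m)}}\ge\frac{w^{1/6}}{4000}.$$
Thus $\delta\ge c\sqrt w$, and Lemma EC.7 gives regret at least $c\sqrt{MT}$. ∎
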